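\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}

\title{Multidimensional Optimal Stopping in the Presence of Ambiguity: A Duality with Discounting for Log-convex Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study perpetual optimal stopping of any number of correlated geometric Brownian motions whose drift is only known to lie in a compact convex set. After adding a constant strike, the payoff is assumed to be log-convex in the log prices and comparable to a maximum of powers. This covers floor options, max-calls and basket calls. For discount rates above an explicit critical value, we prove that the game against nature is dual to a pure maximization problem in which ambiguity appears only as a state dependent discount rate. The dual state is the vector of price elasticities. For the three options named, it determines the entire switching pattern of the worst case prior. For zero strike, we also find the exact condition under which one model stops earlier than another for all payoffs in the class with elasticities in a given set.
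\end{abstract}

\section{Introduction}

An ambiguity averse investor who decides when to exercise an option plays a game against nature, which chooses the drift of the underlying prices. \citet{AC19a} found that with two prices nature effectively chooses the discount rate as well, and that the components of the worst case drift switch at different, linked states. Both findings come from dividing one price by the other. For a third price or a fixed strike this no longer gives a one-dimensional problem. Our objective is to find out what the two findings become when no such reduction is available.

The continuous time multiple priors model is due to \citet{CE02}, and \citet{NO07} applied it to irreversible investment. The general theory of the stopping problem was developed by, among others, \citet{KZ08}, \citet{Ri09} and \citet{CR13}. It characterizes the value as a nonlinear Snell envelope, but does not describe the shape of the exercise region or of the worst case prior. \citet{Ch13} solved the problem for one-dimensional diffusions. \citet{AC19a,AC19b,AC19c} solved it for homogeneous payoffs of two prices, for payoffs depending on a linear combination or on the radial part of a Brownian motion, and for integral options. These solutions all rest on a reduction to one state variable, and \citet{AC19a} leave more general payoffs as an open problem. Without ambiguity, multi-asset exercise regions were studied by \citet{BD97}, \citet{Vi99} and \citet{CCMS19}, whose methods use the linearity of the expectation.

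We allow any number of prices, any nondegenerate covariance matrix $a$, and any compact convex set of drifts. We assume that, for some $K\ge0$, the payoff $F$ is such that $\log(F+K)$ is convex in the log prices and $F+K$ is comparable to $\max_{p\in P}x^p$. Here $x^p=\prod_ix_i^{p_i}$ and $P$ is a compact convex set of elasticities. Let $\delta(p)$ be the discount rate minus the worst case growth rate of $x^p$. The value $V$ is infinite if $\delta$ is negative somewhere on $P$. If $\delta>0$ on $P$, we prove the following.

\begin{enumerate}
\item The game is dual to a maximization problem whose state $q_t$ moves in $P$. Priors do not occur in the dual problem. The drift and the ambiguity enter only through the running cost $\delta(q_t)$ (Theorem \ref{dual}).
\item For floor options, max-calls and basket calls, the elasticity of $V+K$ maps the continuation region diffeomorphically onto the relative interior of $P$ (modulo scaling, for the floor option). Under $\kappa$-ignorance, the regimes of the worst case prior are therefore a diffeomorphic copy of an explicit hyperplane arrangement (Theorem \ref{geometry}). For the floor option, the free boundary problem becomes a uniquely solvable equation on a fixed simplex (Theorem \ref{fixed}).
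\item For $K=0$, risk, ambiguity and impatience matter only through the matrix field $a/\delta(p)$. One model stops earlier than another for all these payoffs if and only if its field is smaller along $P$. It suffices to test this on options to choose between two claims (Theorem \ref{comparison}).
\end{enumerate}
We also show that, for Euclidean ambiguity and under explicit parameter conditions, the value of the floor option explodes as the discount rate $r$ falls to its critical value $r_c$, with $\log V$ of exact order $(r-r_c)^{-1/2}$ and a constant given by a Dirichlet eigenvalue. Under $\kappa$-ignorance it is NP-hard to decide whether the value is infinite. We do not obtain closed forms in general, and our class of payoffs does not contain the compound, straddle and digital options of \citet{AC19a}.

Several tools are borrowed. The logarithmic transformation is that of \citet{Fl78}. Legendre duality for convex data goes back to \citet{Ho65} for first order equations and to \citet{Bi73} in stochastic control. Related martingale control problems appear in \citet{CaRa09} and, with the same trace reward as below, in \citet{BBHK20}. Convexity is obtained by averaging controls, as in \citet{Bo00}; see \citet{ALL97} for an analytic method. Lemma \ref{rank} is a constant rank theorem in the tradition of \citet{CF85} and \citet{KL87}, and it uses a weak Harnack inequality as in \citet{SW21}. Those theorems assume a twice differentiable nonlinearity. Under $\kappa$-ignorance this fails exactly where the prior switches, and a different argument is needed.

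Section 2 sets up the problem. Section 3 contains the main results, Section 4 applies them to specific options, and Section 5 concludes.

\section{Underlying Dynamics and Problem Setting}

Let $d\ge2$, let $W$ be a $d$-dimensional Brownian motion on the canonical path space under $\mathbb P$, and let $\mathcal T$ be the set of stopping times. Prices follow
\[
dX_t^i=X_t^i\big(\mu_i\,dt+(\sigma\,dW_t)_i\big),\qquad X_0=x\in(0,\infty)^d,
\]
with $\sigma$ invertible. Put $a=\sigma\sigma^T$ and $b_i=\mu_i-a_{ii}/2$.

Ambiguity is described by a nonempty compact convex set $\Theta\subset\R^d$. The choice $\Theta=[-\kappa,\kappa]^d$ is $\kappa$-ignorance. For a progressively measurable $\Theta$-valued process $\theta$, let $\Q^\theta$ be the measure, equivalent to $\mathbb P$ on finite horizons, under which $W^\theta=W+\int_0^\cdot\theta_s\,ds$ is a Brownian motion. The log prices $Y=\log X$ then satisfy
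\begin{equation}\label{Y}
dY_t=(b-\sigma\theta_t)\,dt+\sigma\,dW^\theta_t,\qquad Y_0=y=\log x.
\end{equation}
For $r>0$ and $F\ge0$ we consider
\[
V(x)=\sup_{\tau\in\mathcal T}\inf_\theta\E^{\Q^\theta}\big[e^{-r\tau}F(X_\tau)1_{\{\tau<\infty\}}\big].
\]

\medskip\noindent\textbf{Assumption F.} There are $K\ge0$ and a compact convex set $P\subset\R^d$ with more than one point such that
\[
\psi(y)=\log\big(F(e^y)+K\big)
\]
is convex and $\psi(y)-\max_{p\in P}p\cdot y$ is bounded.
\medskip

This assumption is in force throughout. It implies that the conjugate $\psi^*(p)=\sup_y(p\cdot y-\psi(y))$ is bounded on $P$ and infinite elsewhere. We write $L$ for the linear span of $P-P$ and $\ri P$ for the relative interior of $P$.

The floor option $\max_ix_i$ satisfies the assumption with $K=0$ and $P=\{p\ge0:\sum_ip_i=1\}$. The max-call $(\max_ix_i-K)^+$ and the basket call $(\sum_ix_i-K)^+$, where $K>0$, satisfy it with $P=\{p\ge0:\sum_ip_i\le1\}$. With $K=0$, it also holds for payoffs built from monomials by finitely many sums, products, maxima and positive powers, unless the result is itself a monomial.

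Let $H(p)=\max_{\theta\in\Theta}p\cdot\sigma\theta$. Fix a Borel maximizer $\vartheta(p)$ with $\vartheta(tp)=\vartheta(p)$ for $t>0$. The worst case growth rate of $x^p$, the \emph{effective discount rate} and the \emph{critical rate} are
\[
\Lambda(p)=b\cdot p+\tfrac12p^Tap-H(p),\qquad \delta(p)=r-\Lambda(p),\qquad r_c=\max_P\Lambda .
\]
Set $G=e^\psi$, $c=rK$ and
\[
\mathcal Au=\tfrac12\tr(aD^2u)+b\cdot\nabla u-H(\nabla u)-ru .
\]
Two identities will be used repeatedly:
\begin{align}
\mathcal Ae^\phi+c&=e^\phi\big(\tfrac12\tr(aD^2\phi)+ce^{-\phi}-\delta(\nabla\phi)\big),\label{log}\\
\mathcal R_\tau(Y)&:=e^{-r\tau}G(Y_\tau)1_{\{\tau<\infty\}}+\int_0^\tau ce^{-rt}dt
=K+e^{-r\tau}F(X_\tau)1_{\{\tau<\infty\}}.\label{reward}
\end{align}

We fix an exponent $m>d$. It\^o's formula holds for $W^{2,m}_{\rm loc}$ functions of It\^o processes with bounded drift and diffusion matrix $\sigma$ \citep[Section 2.10]{Kr80}. An equation $dY=f(Y)dt+\sigma\,dB$ with $f$ bounded and Borel has a unique strong solution \citep{Ve81}. We let $\eta_\ell$ be an even smooth mollifier supported in the ball of radius $\ell$. The letter $M$ denotes constants that may change from line to line.

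\begin{lemma}\label{verify}
(A) Let $u\in W^{2,m}_{\rm loc}(\R^d)$ satisfy $u\ge G$ and $\mathcal Au+c\le0$ a.e. Let $Y$ solve \eqref{Y} with $\theta_t=\vartheta(\nabla u(Y_t))$ on any filtered probability space. Then $\E\mathcal R_\tau(Y)\le u(y)$ for every stopping time $\tau$. In particular, $V(x)+K\le u(y)$.\\
(B) If $r>r_c$, then $(V+K)/(F+K)$ is bounded. If $r<r_c$, then $V\equiv\infty$.
\end{lemma}

\begin{proof}
(A) By It\^o's formula, $e^{-rt}u(Y_t)+\int_0^tce^{-rs}ds$ is a nonnegative local supermartingale. Apply optional sampling and Fatou's lemma.

(B) Let $r>r_c$ and $\bar\phi=\psi*\eta_\ell+\ell$. Then $\nabla\bar\phi\in P$ and $|D^2\bar\phi|\le M/\ell$. By Jensen's inequality $\bar\phi\ge\psi+\ell$, so that $ce^{-\bar\phi}\le re^{-\ell}$. Since $\min_P\delta>0$, identity \eqref{log} shows that (A) applies to $e^{\bar\phi}$ for large $\ell$. The difference $\bar\phi-\psi$ is bounded because $\psi$ is Lipschitz.

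If $r<r_c$, choose $p\in P$ with $\delta(p)<0$. We have $F+K\ge e^{-\psi^*(p)}x^p$ and $\E^{\Q^\theta}[e^{-rT}X_T^p]\ge x^pe^{-\delta(p)T}$ for every $\theta$. Take $\tau=T$ and let $T\to\infty$.
\end{proof}

Thus it is not enough that each single price grows more slowly than $r$ in the worst case. Every geometric index $x^p$ with $p\in P$ matters. We do not treat the borderline case $r=r_c$.

\section{Optimal Timing Policy}

In this section we assume $r>r_c$. We call $\phi:\R^d\to\R$ a \emph{regular solution} if it is convex, its gradient is Lipschitz, $\phi-\psi$ is nonnegative and bounded, and
\begin{equation}\label{VI}
\tfrac12\tr(aD^2\phi)+ce^{-\phi}\le\delta(\nabla\phi)\quad\text{a.e., with equality a.e. on }C=\{\phi>\psi\}.
\end{equation}
The conjugate of a regular solution is finite exactly on $P$, so $\nabla\phi$ takes values in $P$. At a point of $\Gamma=\R^d\setminus C$, every subgradient of $\psi$ is a subgradient of $\phi$. Hence
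\begin{equation}\label{fit}
\psi\text{ is differentiable and }\nabla\psi=\nabla\phi\text{ at every point of }\Gamma.
\end{equation}

An infimum over priors does not in general preserve convexity. Our first lemma shows that it does preserve log-convexity in the log prices.

\begin{lemma}\label{regular}
The function $\phi(y)=\log(V(e^y)+K)$ is a regular solution.
\end{lemma}

\begin{proof}
We first solve the obstacle problem in a ball $B_R$ by the usual penalty method \citep{BL82}. The problem
\[
\mathcal Au+c+n(G-u)^+=0\ \text{ in }B_R,\qquad u=G\ \text{ on }\partial B_R,
\]
is semilinear, with a Lipschitz nonlinearity that decreases in $u$. It therefore has a solution in $C^2(B_R)\cap C(\bar B_R)$, and $0\le u\le\max_{\bar B_R}G$ by the maximum principle. The function $G$ is convex. At a positive maximum of $G-u$ we thus have $\nabla u\in\partial G$ and $D^2u\ge0$, which gives $n(G-u)\le MG$ there. So the penalty is bounded uniformly in $n$.

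Regard $b-\sigma\vartheta(\nabla u)$ as a bounded drift. The interior $W^{2,m}$ estimate and the global modulus of continuity for linear equations \citep[Theorem 9.11 and Corollary 9.29]{GT01} give a subsequential limit $u_R\in W^{2,m}_{\rm loc}(B_R)\cap C(\bar B_R)$. It satisfies $u_R\ge G$, with equality on $\partial B_R$, and $\mathcal Au_R+c\le0$ a.e., with equality on $\{u_R>G\}$.

Let $Y$ be any process of the form \eqref{Y}, on any filtered space, and let $\tau_R$ be its exit time from $B_R\cap\{u_R>G\}$. It\^o's formula gives
\begin{equation}\label{sub}
u_R(y)\le\E\mathcal R_{\tau_R}(Y).
\end{equation}
In particular $u_R(y)\le V(e^y)+K$, which is locally bounded by Lemma \ref{verify}(B). At almost every point of $\{u_R=G\}$ we again have $\nabla u_R\in\partial G$ and $D^2u_R\ge0$. Hence $|\mathcal Au_R+c|\le MG$ a.e., with $M$ independent of $R$. Along a sequence $R\to\infty$, the functions $u_R$ therefore converge in $C^1_{\rm loc}$, and weakly in $W^{2,m}_{\rm loc}$, to a solution $u$ of the obstacle problem on $\R^d$. We have $u(y)\le V(e^y)+K$, and Lemma \ref{verify}(A) gives the opposite inequality. So $u=e^\phi$, and \eqref{VI} follows from \eqref{log}.

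To prove convexity, take strong solutions $Y^0,Y^1$ of \eqref{Y} with the feedback $\vartheta(\nabla u)$, started at $y^0,y^1$ and driven by the same Brownian motion. As $\Theta$ is convex, $\bar Y=(Y^0+Y^1)/2$ is again of the form \eqref{Y}. Let $\tau$ be the time $\tau_R$ for $\bar Y$. Sums of log-convex functions are log-convex, so \eqref{reward} gives
\[
\mathcal R_\tau(\bar Y)\le\big(\mathcal R_\tau(Y^0)\,\mathcal R_\tau(Y^1)\big)^{1/2}.
\]
By \eqref{sub}, the Cauchy--Schwarz inequality and Lemma \ref{verify}(A),
\[
u_R\big(\tfrac12(y^0+y^1)\big)\le\big(u(y^0)u(y^1)\big)^{1/2}.
\]
Letting $R\to\infty$ shows that $\phi$ is convex. By Lemma \ref{verify}(B), $\phi-\psi$ is bounded, so $\nabla\phi\in P$. Finally, $D^2\phi\ge0$ and $\tr(aD^2\phi)\le2\max_P\delta$ imply that $\nabla\phi$ is Lipschitz.
\end{proof}

The vector $\nabla\phi$ has components $x_i\partial_iV/(V+K)$, and we call it the \emph{elasticity}. The key observation is that its dynamics, under a suitable measure, contain no term involving nature's choice.

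\begin{lemma}\label{mart}
Let $\phi$ be a regular solution. Then $\phi\in W^{3,m}_{\rm loc}(C)\subset C^2(C)$. Let $B$ be a Brownian motion and let
\begin{equation}\label{tilt}
dY_t=\big(b-\sigma\vartheta(\nabla\phi(Y_t))+a\nabla\phi(Y_t)\big)dt+\sigma\,dB_t,\qquad Y_0=y.
\end{equation}
Let $\tau^*$ be the exit time of $Y$ from $C$, and put
\[
q_t=\nabla\phi(Y_t),\qquad S_t=D^2\phi(Y_t)\sigma\,1_{\{t<\tau^*\}},\qquad\lambda_t=ce^{-\phi(Y_t)},\qquad\rho_t=e^{-\int_0^t\lambda_sds}.
\]
Then $dq_t=\lambda_tq_t\,dt+S_t\,dB_t$ up to time $\tau^*$. Moreover, there is a constant $M_0$, independent of $y$, such that
\begin{equation}\label{tail}
\E\big[\rho_T1_{\{\tau^*>T\}}\big]\le M_0/T\qquad\text{for all }T>0.
\end{equation}
\end{lemma}

\begin{proof}
On $C$ we have
\begin{equation}\label{PDE}
\tfrac12\tr(aD^2\phi)+b\cdot\nabla\phi+\tfrac12\nabla\phi^Ta\nabla\phi+ce^{-\phi}-r=H(\nabla\phi).
\end{equation}
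All terms but the first are Lipschitz, so the asserted regularity follows from linear elliptic theory.

For $y_0\in C$, the function $H(\nabla\phi)-\nabla\phi\cdot\sigma\vartheta(\nabla\phi(y_0))$ is nonnegative and vanishes at $y_0$. Hence
$\partial_i[H(\nabla\phi)]=\sigma\vartheta(\nabla\phi)\cdot\nabla\partial_i\phi$
wherever $H(\nabla\phi)$ is differentiable, which is almost everywhere. Differentiating \eqref{PDE} gives
\[
\tfrac12\tr(aD^2\partial_i\phi)+\big(b-\sigma\vartheta(\nabla\phi)+a\nabla\phi\big)\cdot\nabla\partial_i\phi=ce^{-\phi}\partial_i\phi\quad\text{a.e. on }C.
\]
It\^o's formula yields the dynamics of $q$ up to the exit from compact subsets of $C$. They extend to $\tau^*$, since $S$ is bounded, $\lambda\le r$, and $q$ is continuous and bounded.

The drift of $\rho|q|^2$ is $\rho(\lambda|q|^2+|S|^2)$, where $|S|$ is the Frobenius norm. Thus $\E\int_0^{\tau^*}\rho|S|^2dt\le\max_P|p|^2$. Also $\int_0^\infty\lambda\rho\,dt\le1$. With $\delta_0=\min_P\delta$, equality in \eqref{VI} gives, before $\tau^*$,
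\[
\delta_0\le\lambda+\tfrac12\tr(\sigma^TS)\le\lambda+\frac{\delta_0}2+\frac{|\sigma|^2|S|^2}{8\delta_0}.
\]
Hence $\E\int_0^{\tau^*}\rho\,dt\le M_0$. As $\rho_t1_{\{t<\tau^*\}}$ is nonincreasing, \eqref{tail} follows.
\end{proof}

This suggests treating the elasticity as a state that the investor steers. A \emph{dual control} consists of a filtered probability space with a $d$-dimensional Brownian motion $B$, a point $q_0\in P$, a bounded stopping time $\tau$, and bounded progressively measurable processes $S_t\in\R^{d\times d}$ and $\lambda_t\ge0$, such that the solution of
\[
dq_t=\lambda_tq_t\,dt+S_t\,dB_t
\]
stays in $P$ up to time $\tau$. If $K=0$ we require $\lambda\equiv0$, so that $q$ is a martingale. We write $\rho_t=\exp(-\int_0^t\lambda_sds)$ and $k(\lambda)=\lambda+\lambda\log(c/\lambda)$, with $k(0)=0$. The set of dual controls does not depend on $\mu$, $\sigma$, $r$ or $\Theta$.

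\begin{theorem}[Ambiguity as discounting]\label{dual}
Let Assumption F hold and let $r>r_c$.
\begin{itemize}
\item[(A)] With the supremum taken over all dual controls,
\begin{multline}\label{D1}
\log(V(x)+K)=\sup\Big\{q_0\cdot\log x\\
+\E\Big[\int_0^\tau\rho_t\big(\tr(\sigma^TS_t)-\delta(q_t)+k(\lambda_t)\big)dt-\rho_\tau\psi^*(q_\tau)\Big]\Big\}.
\end{multline}
Moreover, $\phi(y)=\log(V(e^y)+K)$ is the only regular solution.
\item[(B)] If $K=0$, then also
\begin{equation}\label{D2}
\log V(x)=\sup\Big\{q_0\cdot\log x+\E\Big[\int_0^\tau\frac{(\tr(\sigma^TS_t))^2}{4\delta(q_t)}\,dt-\psi^*(q_\tau)\Big]\Big\}.
\end{equation}
\item[(C)] Let $\tau^*=\inf\{t\ge0:Y_t\in\Gamma\}$, and let $\Q^*$ be generated by $\theta^*_t=\vartheta(\nabla\phi(Y_t))$. For all $\tau\in\mathcal T$ and all $\theta$,
\[
\E^{\Q^*}\big[e^{-r\tau}F(X_\tau)1_{\{\tau<\infty\}}\big]\le V(x)\le\E^{\Q^\theta}\big[e^{-r\tau^*}F(X_{\tau^*})1_{\{\tau^*<\infty\}}\big].
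\]
\end{itemize}
\end{theorem}

\begin{proof}
We show that every regular solution $\phi$ equals the supremum in \eqref{D1}, and also that in \eqref{D2} if $K=0$. Together with Lemma \ref{regular}, this proves (A) and (B).

\emph{Upper bound.} Let $\phi_\eps=\phi*\eta_\eps+\eps\sqrt{1+|y|^2}$ with $0<\eps<1$. This function is smooth, has a positive definite Hessian, and satisfies $\phi_\eps\ge\phi\ge\psi$. Mollify \eqref{VI}, apply Jensen's inequality to $e^{-\phi}$, and use that $\nabla\phi$ is bounded and Lipschitz. This gives
\begin{equation}\label{moll}
\tfrac12\tr(aD^2\phi_\eps)+ce^{-\phi_\eps}\le\delta(\nabla\phi_\eps)+M\eps.
\end{equation}
If $\dist(p,P)<\eps$, then $\phi_\eps(y)-p\cdot y$ is coercive. Hence $v_\eps=\phi_\eps^*$ is smooth near $P$, and $v_\eps\le\psi^*$. For $q\in P$, put $z=\nabla v_\eps(q)$ and $\Sigma=D^2\phi_\eps(z)$. Then
\[
\nabla\phi_\eps(z)=q,\qquad D^2v_\eps(q)=\Sigma^{-1},\qquad q\cdot\nabla v_\eps(q)-v_\eps(q)=\phi_\eps(z).
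\]
For any dual control, the drift of $\rho_tv_\eps(q_t)$ is therefore $\rho_t$ times
\begin{equation}\label{drift}
\lambda\phi_\eps(z)+\tfrac12\tr(S^T\Sigma^{-1}S).
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
(\tr(\sigma^TS))^2\le\tr(a\Sigma)\,\tr(S^T\Sigma^{-1}S).
\end{equation}
In particular $\frac12\tr(S^T\Sigma^{-1}S)\ge\tr(\sigma^TS)-\frac12\tr(a\Sigma)$. Also $\lambda s+ce^{-s}\ge k(\lambda)$ for all real $s$. By \eqref{moll}, the expression \eqref{drift} is at least $\tr(\sigma^TS)-\delta(q)+k(\lambda)-M\eps$. Taking expectations, the term in braces in \eqref{D1} is at most
\[
q_0\cdot y-v_\eps(q_0)+M\eps\,\E\tau\le\phi_\eps(y)+M\eps\,\E\tau.
\]
The right side tends to $\phi(y)$ as $\eps\to0$. If $K=0$, then \eqref{moll} and \eqref{CS} show that \eqref{drift} is at least $(\tr(\sigma^TS))^2/(4\delta(q)+4M\eps)$. The same argument then bounds \eqref{D2} by $\phi(y)$.

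\emph{Lower bound.} Take the control of Lemma \ref{mart} with $\tau=\tau^*\wedge T$. We have $\phi^*(q_t)=q_t\cdot Y_t-\phi(Y_t)$. By the product rule, the drift of $\rho_t\phi^*(q_t)$ is $\rho_t$ times
\[
\lambda\phi(Y)+\tfrac12\tr(\sigma^TS)=\tr(\sigma^TS)-\delta(q)+k(\lambda),
\]
where we used equality in \eqref{VI}. Its martingale part $\int\rho Y^TS\,dB$ is square integrable on $[0,T]$. The term in braces in \eqref{D1} therefore equals
\[
\phi(y)-\E\big[\rho_\tau(\psi^*-\phi^*)(q_\tau)\big].
\]
On $\{\tau^*\le T\}$ the difference $(\psi^*-\phi^*)(q_\tau)$ vanishes, by \eqref{fit}. It never exceeds $\sup(\phi-\psi)$. By \eqref{tail}, the expectation tends to zero as $T\to\infty$. This proves \eqref{D1}. Since $s^2/(4\delta)\ge s-\delta$, it also proves \eqref{D2}.

\emph{Proof of (C).} The first inequality is Lemma \ref{verify}(A) with $u=e^\phi$. For the second, fix $\theta$ and define $q,\lambda,\rho$ from the path of $Y$ as in Lemma \ref{mart}. Let $\mathcal M$ be the stochastic exponential of $\int q^T\sigma\,dW^\theta$. It is a $\Q^\theta$-martingale and defines a measure $\tilde\Q$ under which $Y$ has bounded drift. Since $H(q)\ge q\cdot\sigma\theta$, It\^o's formula gives
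\[
e^{-rt}u(Y_t)\ge u(y)\rho_t\mathcal M_t\qquad\text{for }t\le\tau^*.
\]
Using $c=\lambda_tu(Y_t)$, we obtain
\begin{align*}
\E^{\Q^\theta}\mathcal R_{\tau^*}(Y)&\ge u(y)\,\E^{\tilde\Q}\Big[\rho_{\tau^*}1_{\{\tau^*\le T\}}+\int_0^{\tau^*\wedge T}\lambda_t\rho_t\,dt\Big]\\
&=u(y)\Big(1-\E^{\tilde\Q}\big[\rho_T1_{\{\tau^*>T\}}\big]\Big).
\end{align*}
It remains to show that the last expectation tends to zero.

Let $T_0=2M_0$ and $\chi=1-\rho_{T_0}1_{\{\tau^*>T_0\}}\in[0,1]$. Under the law of \eqref{tilt}, $\chi$ has mean at least $1/2$ for every starting point. On $[0,T_0]$, the density of that law with respect to the $\tilde\Q$-law of $Y$ has second moment at most some $M_1$, which depends only on $\sigma$, $T_0$ and the bounds on the drifts. The Cauchy--Schwarz inequality gives $\E^{\tilde\Q}\chi\ge1/(4M_1)$. The same argument applies conditionally at each time $nT_0$. Hence $\E^{\tilde\Q}[\rho_{nT_0}1_{\{\tau^*>nT_0\}}]\le(1-1/(4M_1))^n$, which tends to zero.
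\end{proof}

Formula \eqref{D1} contains no minimization. It is written in logarithms, so the running cost $\int\delta(q_t)dt$ is discounting at the rate $\delta(q_t)$. Ambiguity adds $H(q_t)$ to this rate and has no other effect.

\begin{remark}
Let $\Theta=\kappa\Theta_1$. Then $\delta$ is affine in $(\mu,\kappa)$, so \eqref{D1} is a supremum of affine functions of $(\log x,\mu,\kappa)$. Thus $\log(V+K)$ is jointly convex in these variables on the parameter set where $r>r_c$. For the floor option and the max-call, it follows that the set of triples $(\log x,\mu,\kappa)$ at which a given asset is taken is convex.
\end{remark}

We now turn to the shape of the worst case prior. Since $\theta^*=\vartheta(\nabla\phi)$, we need to understand the map $\nabla\phi$.

\begin{lemma}\label{rank}
At every point of $C$, the kernel of $D^2\phi$ is $L^\perp$.
\end{lemma}

\begin{proof}
The kernel contains $L^\perp$ because $\nabla\phi\in P$. Fix $\xi\in\R^d$, and put $\Sigma=D^2\phi$ and $w=\xi^T\Sigma\xi$. Then $w$ is nonnegative, continuous and in $W^{1,m}_{\rm loc}(C)$.

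We want to differentiate \eqref{PDE} twice. The second derivative of $H$ may be a singular measure, and its sign is unfavourable. It can, however, be absorbed into a divergence. Let $H_\eps=H*\eta_\eps$, $\zeta_\eps=\nabla H_\eps(\nabla\phi)$ and $N=D^2H_\eps(\nabla\phi)\ge0$. The largest eigenvalue of $\Sigma^{1/2}N\Sigma^{1/2}$ is at most its trace, so
\[
(\Sigma\xi)^TN\Sigma\xi\le w\tr(N\Sigma)=w\dv\zeta_\eps.
\]
Consequently
\[
\partial_\xi^2\big[H_\eps(\nabla\phi)\big]=\zeta_\eps\cdot\nabla w+(\Sigma\xi)^TN\Sigma\xi\le\dv(w\zeta_\eps).
\]
The fields $\zeta_\eps$ are bounded by the Lipschitz constant of $H$. If $\zeta$ is a weak-$*$ limit point in $L^\infty$, then $\partial^2_\xi[H(\nabla\phi)]\le\dv(w\zeta)$ in the sense of distributions.

Now apply $\partial_\xi^2$ to \eqref{PDE}, and drop the nonnegative terms $(\Sigma\xi)^Ta\Sigma\xi$ and $ce^{-\phi}(\partial_\xi\phi)^2$ on the left. This gives
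\[
\dv\big(\tfrac12a\nabla w-\zeta w\big)+(b+a\nabla\phi)\cdot\nabla w-ce^{-\phi}w\le0\quad\text{in }C.
\]
The operator is uniformly elliptic, in divergence form, and has bounded coefficients. By the weak Harnack inequality \citep[Theorem 8.18]{GT01}, the mean of $w$ over a small ball is at most a constant times its infimum there. So the zero set of $w$ is both open and closed in $C$.

Suppose $w(y_0)=0$. Let $I$ be the maximal open interval of the line $y_0+\R\xi$ that contains $y_0$ and lies in $C$. Then $\phi$ is affine on $I$. If $I$ had an endpoint $y_1$, then $y_1\in\Gamma$, and \eqref{fit} would give
\[
\psi(y_0)\ge\phi(y_1)+\nabla\phi(y_1)\cdot(y_0-y_1)=\phi(y_0),
\]
contradicting $y_0\in C$. So $\phi$ is affine on the whole line. As $\phi(y)-\max_Pp\cdot y$ is bounded, this forces $\max_Pp\cdot\xi=\min_Pp\cdot\xi$, that is, $\xi\in L^\perp$.
\end{proof}

The difference $\phi-\psi$ is constant along $L^\perp$, so $C=(C\cap L)+L^\perp$. For max-calls and basket calls $L=\R^d$. For the floor option, $L^\perp$ corresponds to scaling all prices by the same factor.

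We say that $F$ is of \emph{boundary type} if $\nabla\psi\notin\ri P$ wherever $\psi$ is differentiable. The floor option, the max-call and the basket call are all of boundary type.

\begin{theorem}[The worst case prior]\label{geometry}
Let Assumption F hold and let $r>r_c$.
\begin{itemize}
\item[(A)] The elasticity $\nabla\phi$ is a $C^1$ diffeomorphism from $C\cap L$ onto $\ri P\setminus\nabla\psi(\Gamma)$. If $F$ is of boundary type, the image is $\ri P$.
\item[(B)] Let $F$ be of boundary type, $\Theta=[-\kappa,\kappa]^d$ with $\kappa>0$, and $\vartheta(p)=\kappa\sgn(\sigma^Tp)$ componentwise. For each $s\in\{-1,0,1\}^d$, the diffeomorphism in (A) maps the regime $\{y\in C\cap L:\theta^*=\kappa s\}$ onto the convex set
\[
\{p\in\ri P:\sgn(\sigma^Tp)=s\}.
\]
\item[(C)] Let $F$ be of boundary type. Two models with the same $\sigma$ and $r$, each with $r>r_c$, have the same value function if and only if their effective discount rates agree on $P$.
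\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{rank}, $\nabla\phi$ is a local $C^1$ diffeomorphism from $C\cap L$ into the affine hull of $P$. Its image is relatively open and hence lies in $\ri P$. For $y_0\in C\cap L$, the set $\{y\in L:\nabla\phi(y)=\nabla\phi(y_0)\}$ is convex and has $y_0$ as an isolated point, so it equals $\{y_0\}$. Thus the map is injective, and its image is disjoint from $\nabla\phi(\Gamma)=\nabla\psi(\Gamma)$. The conjugate $\phi^*$ has a subgradient at every $p\in\ri P$, so every such $p$ is a value of $\nabla\phi$. Since $\nabla\phi$ is constant along $L^\perp$, this proves (A). Part (B) follows at once.

In (C), sufficiency follows from \eqref{D1}. Conversely, equality in \eqref{VI} determines $\delta$ from $\phi$ on $\nabla\phi(C)=\ri P$, and hence on $P$ by continuity.
\end{proof}

Under the assumptions of (B), each regime that occurs is connected, and the switching sets are $C^1$ submanifolds. Which regimes occur, and how they meet, depends only on $\sigma$ and $P$. The drifts, the discount rate and the degree of ambiguity deform this picture without changing its topology.

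For options on a maximum, passing to elasticities also removes the free boundary. For a function $v$ on $P$ we regard $D^2v$ as an operator on $L$, and extend its inverse by zero on $L^\perp$. Subgradients refer to the extension of $v$ by $+\infty$ outside $P$.

\begin{theorem}[Fixed boundary]\label{fixed}
Let $F(x)=\max_jk_jx^{p_j}$, where $k_j>0$ and the $p_j$ are the distinct vertices of a polytope $P$ with more than one point. Take $K=0$ and assume $r>r_c$. There is exactly one continuous convex function $v$ on $P$ such that
\begin{itemize}
\item[(i)] on $\ri P$, $v$ is $C^2$, $D^2v>0$ and $\tr\big(a(D^2v)^{-1}\big)=2\delta$;
\item[(ii)] $v(p_j)=-\log k_j$ for every $j$;
\item[(iii)] $v$ has no subgradient at relative boundary points other than the vertices.
\end{itemize}
Moreover, $V(x)=\max_{p\in P}x^pe^{-v(p)}$, and $V(x)=k_jx^{p_j}$ if and only if $\log x\in\partial v(p_j)$.
\end{theorem}

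\begin{proof}
Take $v=\phi^*$. A finite lower semicontinuous convex function on a polytope is continuous \citep[Theorem 10.2]{Ro70}. The payoff is of boundary type, so Theorem \ref{geometry}(A) and \eqref{VI} give (i). We have $y\in\partial v(p)$ if and only if $p=\nabla\phi(y)$. This point lies in $\ri P$ if $y\in C$, and it is a vertex if $y\in\Gamma$. Hence (iii) holds.

The bounded martingale $q$ of Lemma \ref{mart} can be started at any point of $\ri P$. By \eqref{tail}, it reaches $\nabla\phi(\Gamma)$ in finite time. So $\ri P$ lies in the convex hull of $\nabla\phi(\Gamma)$, and this set must contain every vertex. If $y\in\Gamma$ and $\nabla\phi(y)=p_j$, then \eqref{fit} gives $\phi(y)=p_j\cdot y+\log k_j$. This proves (ii). The last two assertions follow from $\phi=v^*$.

Now let $\tilde v$ be continuous and convex and satisfy (i)--(iii), and put $\tilde\phi=\tilde v^*$. By (i), $\tilde v$ is strongly convex, so $\nabla\tilde\phi$ is Lipschitz. The difference $\tilde\phi-\psi$ is bounded, and it is nonnegative by (ii). On the open set where $\nabla\tilde\phi\in\ri P$, condition (i) gives equality in \eqref{VI}. Elsewhere $\nabla\tilde\phi$ is a vertex, by (iii). There $\tilde\phi=\psi$ by (ii), and $D^2\tilde\phi=0$ almost everywhere. So $\tilde\phi$ is a regular solution. By Theorem \ref{dual}(A), $\tilde\phi=\phi$, and hence $\tilde v=v$.
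\end{proof}

For two claims, $F=\max(x^p,x^{p+\xi})$, the equation in (i) reads
\[
\frac{d^2}{ds^2}v(p+s\xi)=\frac{\xi^Ta\xi}{2\delta(p+s\xi)},
\]
with $v=0$ at both ends. The continuation region is therefore
\begin{equation}\label{two}
-\int_0^1\frac{(1-s)\,\xi^Ta\xi}{2\delta(p+s\xi)}\,ds<\xi\cdot\log x<\int_0^1\frac{s\,\xi^Ta\xi}{2\delta(p+s\xi)}\,ds.
\end{equation}
Our next theorem shows that these explicit problems decide the comparison of two models in every dimension.

\begin{theorem}[Comparison of models]\label{comparison}
Consider two models $(\mu^i,\sigma^i,\Theta^i,r^i)$, $i=1,2$, with covariance matrices $a_i$ and effective discount rates $\delta_i$. Let $P_0$ be a compact convex set with more than one point on which $\delta_1,\delta_2>0$. Let $\mathcal F$ be the class of payoffs satisfying Assumption F with $K=0$ and $P\subseteq P_0$. The following are equivalent.
\begin{itemize}
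\item[(A)] $\xi^Ta_1\xi/\delta_1(p)\le\xi^Ta_2\xi/\delta_2(p)$ for all $p\in P_0$ and all $\xi$ in the span of $P_0-P_0$.
\item[(B)] The values satisfy $V_1\le V_2$ for every $F\in\mathcal F$.
\item[(C)] The continuation regions satisfy $C_1\subseteq C_2$ for every $F\in\mathcal F$.
\item[(D)] $C_1\subseteq C_2$ for every payoff $\max(x^p,x^{p'})$ with distinct $p,p'\in P_0$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (A), and let $\phi_2$ be the regular solution of model 2. Almost everywhere, $D^2\phi_2$ is positive semidefinite with range in the span of $P_0-P_0$. Therefore
\[
\frac{\tr(a_1D^2\phi_2)}{\delta_1(\nabla\phi_2)}\le\frac{\tr(a_2D^2\phi_2)}{\delta_2(\nabla\phi_2)}\le2.
\]
By \eqref{log}, Lemma \ref{verify}(A) applies to $e^{\phi_2}$ in model 1, which gives (B). The implications from (B) to (C) and from (C) to (D) are immediate.

Assume (D). Take $p\in\ri P_0$, a nonzero $\xi$ in the span of $P_0-P_0$, and $p'=p+t\xi$ with small $t>0$. By \eqref{two}, the continuation interval in model $i$ has length
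\[
\frac{t^2}2\int_0^1\frac{\xi^Ta_i\xi}{\delta_i(p+st\xi)}\,ds.
\]
Compare the two lengths, divide by $t^2$ and let $t\to0$. This gives (A) on $\ri P_0$, and by continuity on $P_0$.
\end{proof}

\begin{remark}\label{vol}
\citet{AC19a} observed in an example that volatility need not delay exercise under ambiguity. Theorem \ref{comparison} gives the exact condition for our class. Multiply $\sigma$ by $s>1$ and keep $\mu,\Theta,r$ fixed. The new effective rate $\delta_s$ satisfies
\[
\frac{\delta_s(p)}{s^2}=\frac{r-\mu\cdot p}{s^2}+\frac{H(p)}s+\frac12\Big(\sum_ia_{ii}p_i-p^Tap\Big).
\]
Suppose $\delta$ and $\delta_s$ are positive on $P_0$. Then exercise is weakly delayed for every $F\in\mathcal F$ if and only if
\[
(1+1/s)(\mu\cdot p-r)\le H(p)\qquad\text{for all }p\in P_0.
\]
It is weakly accelerated for every $F\in\mathcal F$ if and only if the opposite inequality holds on all of $P_0$.
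\end{remark}

\section{Explicit Illustrations}

\subsection{Floor Option on Independent Assets}

Let $F=\max(x_1,x_2)$, $\sigma=\operatorname{diag}(\sigma_1,\sigma_2)$ with $\sigma_i>0$, and $\Theta=[-\kappa,\kappa]^2$. Then $H$ is linear on $P$, and $r_c=\max_i(\mu_i-\kappa\sigma_i)$. For $r>r_c$ we can write
\[
\delta(s,1-s)=\tfrac12(\sigma_1^2+\sigma_2^2)(\beta_+-s)(s-\beta_-),\qquad\beta_-<0<1<\beta_+.
\]
By \eqref{two}, the two exercise thresholds for $x_1/x_2$ have the ratio
\[
\exp\int_0^1\frac{ds}{(\beta_+-s)(s-\beta_-)}=\left(\frac{\beta_+(1-\beta_-)}{\beta_-(1-\beta_+)}\right)^{1/(\beta_+-\beta_-)}.
\]
This is the constant $l$ of \citet{AC19a}.

Now take any number of independent assets with common drift $\mu_0$ and volatility $\sigma_0$, under $\kappa$-ignorance with $\mu_0-r<\kappa\sigma_0$. By Remark \ref{vol}, any increase in $\sigma_0$ weakly delays exercise of the floor option if $\mu_0-r\le\kappa\sigma_0/2$. A small increase weakly accelerates it if $\mu_0-r>\kappa\sigma_0/2$. The dividing line does not depend on the number of assets.

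\subsection{Max-call and Basket Call}

Let $F$ be $(\max(x_1,x_2)-K)^+$ or $(x_1+x_2-K)^+$ with $K>0$. Assume $\kappa$-ignorance, $r>r_c$ and
\[
\sigma=\begin{pmatrix}\sigma_1&0\\ \alpha\sigma_2&\sqrt{1-\alpha^2}\,\sigma_2\end{pmatrix},\qquad\sigma_1,\sigma_2>0,\quad|\alpha|<1.
\]
By Theorem \ref{geometry}, the elasticity $p$ maps the continuation region diffeomorphically onto the triangle $\{p_1,p_2>0,\ p_1+p_2<1\}$. On this region
\[
\theta^*=\big(\kappa\sgn(\sigma_1p_1+\alpha\sigma_2p_2),\ \kappa\big).
\]
If the correlation $\alpha$ is nonnegative, the worst case drift is constant. If $\alpha<0$, it is not, although the payoff increases in both prices. There are then exactly two open regimes, each connected, and a single $C^1$ curve separates them.

\subsection{Floor Option near the Critical Rate}

Let $F=\max_ix_i$. Without ambiguity, $r_c=\max_i\mu_i$ and $V(x)\le\sum_ix_i$ for all $r\ge r_c$. With ambiguity the behaviour can be very different.

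Let $\Theta=\{|\theta|\le\kappa\}$, and suppose all log drifts $b_i$ equal a common value $b_0$. Suppose that the minimum variance portfolio $p_0=a^{-1}\one/(\one^Ta^{-1}\one)$ has positive entries. Put $s_0^2=p_0^Tap_0$ and $s_1^2=\max_ia_{ii}$, with $s_0,s_1>0$. The function $N(y)=\max_iy_i-p_0\cdot y$ is defined on $\R^d/\R\one$, and $\Omega=\{N<1\}$ is a bounded simplex there. Let $\nu$ be the principal Dirichlet eigenvalue of $-\frac12\tr(aD^2)$ on $\Omega$.

\begin{theorem}\label{blow}
In this setting, assume $2\kappa>s_0+s_1$. Then $r_c=b_0+\frac12s_0^2-\kappa s_0$, and for every $x$,
\[
\lim_{r\downarrow r_c}\sqrt{r-r_c}\;\log V(x)=\sqrt{\frac{\nu s_0}{\kappa-s_0}}.
\]
\end{theorem}

\begin{proof}
Adding one constant to $r$ and to all $\mu_i$ does not change $V$, so the requirement $r>0$ is no restriction. For $p\in P$, let $s=(p^Tap)^{1/2}\in[s_0,s_1]$ and
\[
Q(p)=(p-p_0)^Ta(p-p_0)=s^2-s_0^2.
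\]
With $\eps=r-(b_0+\frac12s_0^2-\kappa s_0)$ we find
\[
\delta(p)=\eps+\tfrac12\gamma(p)Q(p),\qquad\gamma(p)=\frac{2\kappa}{s+s_0}-1>0.
\]
This identifies $r_c$. The function $\gamma(\cdot)$ is continuous, and its maximum is $\gamma_0=\gamma(p_0)=\kappa/s_0-1$. As $\nabla\phi\in P$, it suffices to treat $x=\one$.

\emph{Reduction to a quadratic rate.} Here $\psi^*=0$ on $P$. So \eqref{D2} says that $\phi(0)=\Pi[1/\delta]$, where
\[
\Pi[f]=\sup\E\int_0^\tau\tfrac14f(q_t)\,(\tr(\sigma^TS_t))^2dt.
\]
On nonnegative functions, $\Pi$ is monotone, subadditive and positively homogeneous. Applying this to one fixed $r>r_c$ shows that $\Pi[1]<\infty$. Let $\delta_\gamma=\eps+\frac\gamma2Q$ for a constant $\gamma>0$. If $\gamma<\gamma_0$, then $\delta\ge\delta_\gamma$ near $p_0$, while away from $p_0$ the rate $\delta$ is bounded below uniformly in $\eps$. Hence
\[
\Pi[1/\delta_{\gamma_0}]\le\phi(0)\le\Pi[1/\delta_\gamma]+M_\gamma\Pi[1],
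\]
with $M_\gamma$ independent of $\eps$. It remains to prove that, for each $\gamma>0$,
\begin{equation}\label{quad}
\sqrt\eps\;\Pi[1/\delta_\gamma]\to\sqrt{\nu/\gamma}\qquad\text{as }\eps\to0.
\end{equation}

\emph{The quadratic rate.} The function $h(p)=\delta_\gamma(p)-r+b\cdot p+\frac12p^Tap$ is convex. Replace $\Theta$ by the convex hull of the points
\[
\sigma^{-1}\big(\nabla h(p)+(h(p)-p\cdot\nabla h(p))\one\big),\qquad p\in P.
\]
For this set $H=h$ on $P$, so the effective rate is $\delta_\gamma$. Let $\hat\phi$ be the corresponding regular solution and $\hat C$ its continuation region. Then $\hat\phi(0)=\Pi[1/\delta_\gamma]$. The function $z(y)=\exp(-\gamma(\hat\phi(y)-p_0\cdot y))$ is defined on $\R^d/\R\one$. By \eqref{VI},
\[
\tfrac12\tr(aD^2z)+\gamma\eps z\ge0\quad\text{a.e., with equality on }\hat C.
\]
Also $z\le e^{-\gamma N}$, with equality off $\hat C$. Put $R=t\sqrt{\nu/(\gamma\eps)}$ for a fixed $t>0$.

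First let $t<1$, and let $\tau_{R\Omega}$ be the exit time of $\sigma W$ from $R\Omega$. By It\^o's formula and Brownian scaling,
\[
z(0)\le e^{-\gamma R}\,\E e^{\gamma\eps\tau_{R\Omega}}=e^{-\gamma R}\,\E e^{t^2\nu\tau_\Omega}.
\]
The last expectation is finite because $t^2\nu<\nu$. So $\hat\phi(0)\ge R-O(1)$.

Now let $t>1$, and let $g$ be the positive principal eigenfunction on $\Omega$. The ratio $g(y/R)/z(y)$ attains its maximum at some $y^*\in R\Omega$. If $y^*\in\hat C$, the second order condition gives $\gamma\eps\le\nu/R^2$, which is false. Hence $z(y^*)=e^{-\gamma N(y^*)}\ge e^{-\gamma R}$, and $z(0)\ge e^{-\gamma R}g(0)/\max g$. So $\hat\phi(0)\le R+O(1)$. Letting $\eps\to0$ and then $t\to1$ proves \eqref{quad}.
\end{proof}

By monotonicity, the same limit holds for every measurable payoff lying between two positive multiples of $\max_ix_i$, such as $\sum_ix_i$. A claim on any single asset, in contrast, is exercised at once, because its effective rate stays positive.

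For three independent assets with volatility $\sigma_0$, the set $\Omega$ is an equilateral triangle of side $\sqrt{18}$, so $\nu=4\pi^2\sigma_0^2/27$. If $2\kappa>(1+1/\sqrt3)\sigma_0$, then
\[
\log V(x)\sim\frac{2\pi\sigma_0}{\sqrt{27\,(\sqrt3\,\kappa/\sigma_0-1)(r-r_c)}}\qquad\text{as }r\downarrow r_c.
\]

\subsection{Floor Option on Many Correlated Assets}

Without ambiguity, finiteness of the value of a floor option can be checked asset by asset. Under $\kappa$-ignorance it is a hard combinatorial problem.

\begin{proposition}
Given rational $\mu,\sigma,\kappa,r$ and a set $I\subseteq\{1,\dots,d\}$, it is NP-hard to decide whether $\max_{i\in I}x_i$ has infinite value under $\kappa$-ignorance.
\end{proposition}

\begin{proof}
We reduce from exact cover, which is NP-complete \citep{Ka72}. Given $A\in\{0,1\}^{n'\times n}$, it asks whether $A\xi=\one$ has a solution $\xi\in\{0,1\}^n$.

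Take $d=2n+n'$, $I=\{1,\dots,n+1\}$ and $\kappa=r=1$. Then $P$ is the unit simplex in the first $n+1$ coordinates. Write $\xi_i=np_i$ for $i\le n$. Every vector in $\{0,1\}^n$ arises in this way. On $P$, the $d$ affine functions
\[
\xi_i/n,\qquad(\xi_i-1)/n,\qquad((A\xi)_j-1)/n
\]
take values in $[-1,1]$. They are restrictions of linear forms that span the dual of $\R^{n+1}$. Choose the first $n+1$ rows of $\sigma$ so that these functions are the components of $\sigma^Tp$, and complete them to an invertible matrix.

Let $f(u)=|u|-u^2/2$, and choose all $b_i$ equal to $1+nf(1/n)+1/(4n^2)$. Then $\delta=E-1/(4n^2)$ on $P$, where
\[
E=\sum_{i=1}^n\Big[f\Big(\frac{\xi_i}n\Big)+f\Big(\frac{\xi_i-1}n\Big)-f\Big(\frac1n\Big)\Big]+\sum_{j=1}^{n'}f\Big(\frac{(A\xi)_j-1}n\Big).
\]
The $i$th bracket equals $\xi_i(1-\xi_i)/n^2$ if $\xi_i\le1$, and is at least $(\xi_i-1)/(2n)$ otherwise. Therefore
\[
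2n^2E\ge\sum_i\dist(\xi_i,\{0,1\})+\sum_j|(A\xi)_j-1|.
\]
If an exact cover exists, then $E$ vanishes at the corresponding point, so $\min_P\delta<0$. If none exists, the $0$--$1$ vector nearest to $\xi$ violates some equation by at least one. The right side is then at least one, so $\min_P\delta>0$. Lemma \ref{verify}(B) completes the proof.
\end{proof}

\section{Conclusions}

For log-convex payoffs and discount rates above the critical one, the link between ambiguity and discounting found by \citet{AC19a} is an exact duality in every dimension. It requires neither homogeneity nor a particular ambiguity set. The elasticity of the value is the dual state. For floor options, max-calls and basket calls it determines the switching pattern of the worst case prior, and for zero strike the single field $a/\delta$ orders all models.

Two questions remain open. Our proofs use convexity throughout, and we do not know what replaces the dual problem for payoffs such as spreads and straddles on many assets. They also use that the log prices have constant coefficients. Log prices that revert linearly to a mean are a natural next case, since averaging controls still preserves their dynamics.

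\end{document}
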